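# A Short Proof of the Tracking Bound for the Best Response Algorithm in Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns strongly monotone games whose costs change over time, played by agents who best respond to the previous episode. Wang, Shen, Zavlanos and Johansson bounded the equilibrium tracking error of this algorithm by the variation of the equilibria. We give a simpler proof of their theorem, with the same hypotheses and constants. The existing proofs build a recursion for squared errors from Young's inequality with a tuned weight, and then sum it. We instead treat the whole trajectory as one vector, so that one triangle inequality and a difference of squares suffice. The same triangle inequality gives a sharper bound, which a quadratic example shows to be the exact worst case over long horizons. We also recover the dynamic regret bound.

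## I. Introduction

In a time-varying game the Nash equilibrium moves while the agents are learning it. A learning rule is then judged by its cumulative distance from the moving equilibrium, and by the loss each agent suffers relative to its best action in each episode.

For a fixed game, the best response algorithm is classically analyzed by contraction arguments [3]. Strong monotonicity alone does not make it converge [4]. For changing problems, tracking guarantees are known for mirror descent in games [5], for gradient descent on strongly convex losses [6], and for general contractions [7].

Wang et al. [1] treated best responses in time-varying strongly monotone games with weak coupling. Their main theorem bounds the cumulative squared tracking error. They show that each update contracts toward the current equilibrium, apply

$$\|a+b\|^2\le(1+\lambda)\|a\|^2+(1+1/\lambda)\|b\|^2$$

in every episode, tune $\lambda$ to the contraction factor, and telescope the resulting recursion. The closest later work is by Hadiji, Sachs and Guzmán [8, Theorem 2.1], who obtain the same constants for any algorithm assumed to be contractive. Theirs is the shortest earlier derivation we know, and it also sums a recursion obtained from the tuned Young inequality. Khodadadian [9] extends that bound to noisy affine updates.

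Our proof needs neither Young's inequality nor a recursion for squared errors. We compare the norm of the entire error sequence with the norm of the same sequence without its first term. One triangle inequality relates these two numbers, and the theorem follows from that relation.

The tools are classical. Solving an inequality between norms of whole signals is the small-gain method of control theory [10], and [6] argues in this way for sums of unsquared errors. The contraction estimate is the standard comparison of two optimality conditions, as in [1], [3], and we prove it in full. Our contribution is the shorter passage from that estimate to the constants of [1], together with the exact worst case it reveals.

Section II fixes the model. Section III treats a single game, and Section IV proves the tracking and regret bounds. Section V gives examples showing sharpness, which the proofs do not use. Section VI concludes.

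## II. Preliminaries and Problem Definition

### A. Online Convex Games

Each of $N$ agents chooses an action $x_i$ from a closed convex subset $\mathcal X_i$ of a Euclidean space. We write $x=(x_i,x_{-i})\in\mathcal X=\prod_i\mathcal X_i$ for the joint action. All norms are Euclidean, including those of stacked vectors. The cost $\mathcal C_i(x)$ of agent $i$ is convex and differentiable in $x_i$, with partial gradient $\nabla_i\mathcal C_i$.

A best response to $x_{-i}$ is a minimizer $y_i$ of $\mathcal C_i(\cdot,x_{-i})$ over $\mathcal X_i$. It satisfies

$$\langle\nabla_i\mathcal C_i(y_i,x_{-i}),\,z-y_i\rangle\ge0\qquad\text{for all }z\in\mathcal X_i.\tag{1}$$

A Nash equilibrium is a point $x^*$ at which every $x_i^*$ is a best response to $x_{-i}^*$.

We say that a game *has parameters $(m,L)$*, where $m>0$ and $L\ge0$, if two conditions hold. First, it is $m$-strongly monotone:

$$\sum_{i=1}^N\langle\nabla_i\mathcal C_i(x)-\nabla_i\mathcal C_i(x'),\,x_i-x_i'\rangle\ge m\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

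Second, $\nabla_i\mathcal C_i(x_i,\cdot)$ is $L$-Lipschitz for every $i$ and $x_i$.

As in [1], the existence of best responses and of an equilibrium is part of the model (see [2]). Both are unique by (1) and (2).

### B. Problem Definition

The game $\mathcal G_t$ of episode $t$ has costs $\mathcal C_{i,t}$ and equilibrium $x_t^*$. From any $x_1\in\mathcal X$, the best response algorithm sets

$$x_{i,t+1}=\operatorname*{arg\,min}_{y\in\mathcal X_i}\mathcal C_{i,t}(y,x_{-i,t}).\tag{3}$$

The error and the regret of agent $i$ in episode $t$ are

$$e_t=\|x_t-x_t^*\|,\qquad r_{i,t}=\mathcal C_{i,t}(x_t)-\min_{y\in\mathcal X_i}\mathcal C_{i,t}(y,x_{-i,t}).$$

We seek to bound the tracking error $\mathrm{Err}(T)=\sum_{t=1}^Te_t^2$ and the dynamic regret $\mathrm{DR}_i(T)=\sum_{t=1}^Tr_{i,t}$ in terms of the variations

$$V_T=\sum_{t=1}^T\|x_t^*-x_{t+1}^*\|^2,\qquad W_{i,T}=\sum_{t=1}^T\sup_{x\in\mathcal X}|\mathcal C_{i,t}(x)-\mathcal C_{i,t+1}(x)|.$$

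## III. Time-Invariant Games

We begin with one round of best responses in one game.

**Proposition 1.** *Let a game have parameters $(m,L)$ and equilibrium $x^*$. Let $x\in\mathcal X$, and let $y_i$ be the best response to $x_{-i}$ for each $i$. Then*

$$\|y-x^*\|\le\frac{L\sqrt{N-1}}{m}\,\|x-x^*\|.$$

*Proof.* Fix $i$, and put $g=\nabla_i\mathcal C_i$ and $d=x_i^*-y_i$. By (1), $\langle g(x^*),d\rangle\le0\le\langle g(y_i,x_{-i}),d\rangle$. Applying (2) to two points that differ only in block $i$, we therefore get

$$
\begin{aligned}
m\|d\|^2&\le\langle g(x_i^*,x_{-i})-g(y_i,x_{-i}),\,d\rangle\\
&\le\langle g(x_i^*,x_{-i})-g(x^*),\,d\rangle\le L\|x_{-i}-x_{-i}^*\|\,\|d\|.
\end{aligned}
$$

Hence $\|y_i-x_i^*\|^2\le(L/m)^2\sum_{j\ne i}\|x_j-x_j^*\|^2$. Summing over $i$ counts each $j$ exactly $N-1$ times. ∎

If the game is fixed and $m>L\sqrt{N-1}$, iterating this estimate gives the exponential convergence of [1, Proposition 1].

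## IV. Time-Varying Games

We now let the game change. The following is the main theorem of [1].

**Theorem 1.** *Let each $\mathcal G_t$ have parameters $(m_t,L_t)$ with $m_t>L_t\sqrt{N-1}$. Let $\rho<1$ be an upper bound for the ratios $L_t\sqrt{N-1}/m_t$, $t\le T$, for instance their maximum. Then algorithm (3) satisfies*

$$\mathrm{Err}(T)\le\frac{\|x_1-x_1^*\|^2}{1-\rho}+\frac{V_T}{(1-\rho)^2}.\tag{4}$$

*Proof.* Let $E=\|(e_1,\dots,e_T)\|$ and $A=\|(e_2,\dots,e_T)\|$, so that $\mathrm{Err}(T)=E^2=e_1^2+A^2$. The triangle inequality for stacked vectors and Proposition 1 give

$$A\le\big\|(x_{t+1}-x_t^*)_{t<T}\big\|+\big\|(x_t^*-x_{t+1}^*)_{t<T}\big\|\le\rho E+\sqrt{V_T}.\tag{5}$$

With $u=\sqrt{V_T}/(1-\rho)$, this reads $A-u\le\rho(E-u)$. If $E\le u$, then (4) is immediate. Otherwise, since $0\le A+u\le E+u$,

$$E^2-u^2=e_1^2+(A-u)(A+u)\le e_1^2+\rho\,(E^2-u^2).$$

Thus $E^2-u^2\le e_1^2/(1-\rho)$, which is (4). ∎

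The place of Young's inequality is taken by the trivial fact $A\le E$: deleting an entry cannot lengthen a vector. An episode-by-episode proof has no such fact available, because $e_{t+1}$ may exceed $e_t$. The argument also covers uncoupled episodes ($L_t=0$), for which the weight $\lambda$ chosen in [1] is undefined.

**Remark 1** (A sharper bound). Squaring (5) gives $E^2-e_1^2\le(\rho E+\sqrt{V_T})^2$. Solving for $E$ yields

$$\sqrt{\mathrm{Err}(T)}\le\frac{\rho\sqrt{V_T}+\sqrt{V_T+(1-\rho^2)e_1^2}}{1-\rho^2}.\tag{6}$$

Section V shows that (6) can be an equality in the limit $T\to\infty$.

For the dynamic regret, we use the splitting in (5) with sums of norms. We combine it with a known observation from online optimization: the minimizer of one loss nearly minimizes any uniformly close loss (see [11], [12]).

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $\mathcal C_{i,t}(x_i,\cdot)$ be $L_0$-Lipschitz for every $x_i$ and $t$. Then*

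$$\mathrm{DR}_i(T)\le r_{i,1}+2W_{i,T}+2L_0\,\frac{1+\rho}{1-\rho}\Big(e_1+\sqrt{TV_T}\Big).\tag{7}$$

*Proof.* Let $f_t=\mathcal C_{i,t}(\cdot,x_{-i,t})$ and $\delta_t=\sup_{\mathcal X_i}|f_{t+1}-f_t|$. Since $x_{i,t+1}$ minimizes $f_t$, every $y\in\mathcal X_i$ satisfies

$$f_{t+1}(x_{i,t+1})\le f_t(y)+\delta_t\le f_{t+1}(y)+2\delta_t.$$

Thus $r_{i,t+1}\le2\delta_t$. For $t<T$, Proposition 1 gives $\|x_{t+1}-x_t\|\le(1+\rho)e_t$, so

$$\delta_t\le\sup_{\mathcal X}|\mathcal C_{i,t+1}-\mathcal C_{i,t}|+L_0(1+\rho)e_t.$$

With $S=\sum_{t=1}^Te_t$, it follows that $\mathrm{DR}_i(T)\le r_{i,1}+2W_{i,T}+2L_0(1+\rho)S$. Finally, by Proposition 1 and the Cauchy–Schwarz inequality,

$$S-e_1\le\sum_{t<T}\|x_{t+1}-x_t^*\|+\sum_{t<T}\|x_t^*-x_{t+1}^*\|\le\rho S+\sqrt{TV_T}.$$

Solving for $S$ gives (7). ∎

For $\rho$ and $L_0$ independent of $T$, this is the rate $\mathcal O(W_{i,T}+\sqrt{TV_T})$ of [1, Theorem 2], with the constant due to initialization made explicit. Some such constant is necessary, since $\mathrm{DR}_i(T)\ge r_{i,1}$ even in a fixed game. The argument in [1] passes through (4), which leaves a further term of order $e_1\sqrt T$. No such term appears in (7). In particular, setting $V_T=W_{i,T}=0$ gives bounded regret for time-invariant games.

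## V. Examples

We test the bounds on a quadratic game that can be solved exactly. Let $N\ge2$, $\mathcal X_i=\mathbb R^2$ and $\rho\ge0$, and let $J$ be the rotation by a right angle. Given points $z_t\in\mathbb R^2$, define

$$\mathcal C_{i,t}(x)=\frac12\|x_i-z_t\|^2-\frac{\rho}{N-1}\sum_{j\ne i}\langle x_i-z_t,\,J(x_j-z_t)\rangle.$$

Since $J$ is skew-symmetric, the coupling terms cancel in pairs in (2), so $m=1$. By the Cauchy–Schwarz inequality we may take $L=\rho/\sqrt{N-1}$. Hence $L\sqrt{N-1}/m=\rho$. The equilibrium is $x_t^*=(z_t,\dots,z_t)$. If every agent plays $z_t+w$ in episode $t$, then every agent plays $z_t+\rho Jw$ in episode $t+1$.

### A. Time-Invariant Games

Take $z_t=0$ and $\rho=1$, and start every agent at the same $w\ne0$. The play is $x_{i,t}=J^{t-1}w$, a cycle of length four. So the strict inequality $m>L\sqrt{N-1}$ cannot be relaxed to a weak one for any $N\ge2$. For two agents, failure at the threshold was observed numerically in [1].

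### B. Time-Varying Games

Take $\rho\le q<1$ and $w_1\ne0$, and set

$$w_t=(qJ)^{t-1}w_1,\qquad z_1=0,\qquad z_{t+1}=z_t-(q-\rho)Jw_t.$$

Start every agent at $w_1$. Induction gives $x_{i,t}=z_t+w_t$, and therefore

$$e_{t+1}=q\,e_t,\qquad\|x_t^*-x_{t+1}^*\|=(q-\rho)e_t.$$

In the limit $T\to\infty$ we have $E^2=e_1^2/(1-q^2)$, $A=qE$ and $\sqrt{V_\infty}=(q-\rho)E$. Thus (5), and with it (6), holds with equality.

As $q$ ranges over $[\rho,1)$, the ratio $V_\infty/e_1^2=(q-\rho)^2/(1-q^2)$ takes every value in $[0,\infty)$. Hence (6) is the best possible horizon-independent bound for every $N\ge2$, every $\rho\in[0,1)$, every positive initial error and every bound on the variation. All sequences here are bounded, so the conclusion also holds when the action sets are sufficiently large closed discs.

## VI. Conclusion

We proved the tracking theorem of Wang et al. at full strength from a comparison of optimality conditions, one triangle inequality on the trajectory, and a difference of squares. That triangle inequality also determines the worst-case tracking error over long horizons, and its analogue for sums of norms gives the dynamic regret bound.

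## References

[1] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson, "Convergence analysis of the best response algorithm for time-varying games," in *IEEE Conference on Decision and Control*, 2023. arXiv:2309.00307.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

[3] F. Facchinei and J.-S. Pang, "Nash equilibria: The variational approach," in *Convex Optimization in Signal Processing and Communications*, Cambridge University Press, 2010.

[4] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games and Economic Behavior*, 2019. arXiv:1712.08277.

[5] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Mathematics of Operations Research*, vol. 48, no. 2, pp. 914–941, 2023.

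[6] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *IEEE Conference on Decision and Control*, 2016. arXiv:1603.04954.

[7] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

[8] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," *Mathematics of Operations Research*, doi:10.1287/moor.2024.0571. arXiv:2406.14059.

[9] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[10] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, vol. 11, no. 2, pp. 228–238, 1966.

[11] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, pp. 1227–1244, 2015.

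[12] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," in *Learning for Dynamics and Control*, 2021, pp. 48–59. arXiv:2006.05876.
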